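# A Short Proof of the Threshold Structure of Joint Status Sampling and Updating for a Single IoT Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet of things (IoT) device with limited energy must decide when to take a sample and when to transmit it. For a single device with capped age of information (AoI) counters, a finite i.i.d. channel, and a fixed Lagrange multiplier, Zhou and Saad showed that the average-cost optimal decisions are described by thresholds. In this paper, a shorter proof of their theorem is given. It rests on one observation: under a common action, a disagreement between two AoI states either disappears or becomes older. Monotonicity of the value function then follows by applying the Bellman equation once, to an oldest counterexample, and all four threshold properties follow from one set inclusion. The only result quoted is the textbook theorem on the solvability of the Bellman equation and the optimality of its minimizers. No value iteration, discounting, or passage to a limit is needed beyond it. The proof covers every solution of that equation, needs no unichain or aperiodicity assumption, and treats ties between actions explicitly.

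## I. Introduction

Monitoring applications depend on fresh status information, and the *age of information* (AoI) [1] is the usual measure of freshness. When both sampling and transmission consume energy, a device must track two ages: that of its stored packet and that of the packet held by the destination. Zhou and Saad [2] modeled this problem as a Markov decision process (MDP). Their main structural result [2, Theorem 1] describes, by thresholds in the two ages, when a single device should idle, update, sample, or do both.

Proofs of such results usually begin by showing that the value function is monotone, and they fall into three groups according to how this is done. The first group proves monotonicity of every iterate of value iteration and passes to the limit. This is the approach of [2], and of [3] and [4] for wireless powered systems and gossip networks. The second group, e.g., [5], treats a discounted problem and then lets the discount factor tend to one. The third group compares coupled trajectories. The authors in [6] do this for Poisson's equation of an uncontrolled monotone chain, and the work in [7] uses a synchronous coupling in a capped multi-source AoI model.

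Each of these methods introduces an auxiliary sequence of functions or pair of processes, whose long-run behavior must then be controlled. This step is not a formality: in the model of [2], even relative value iteration can fail to converge.

This paper proves [2, Theorem 1] without that step. The setting is that of the original theorem: one device, finite age caps, a finite i.i.d. channel, and a fixed multiplier. The contributions are as follows:

- We show that every solution of the Bellman equation is monotone, by taking a counterexample whose two states disagree only at the largest possible ages.
- We derive the four threshold properties from one inclusion between sets of optimal actions. This replaces the twelve pairwise comparisons of [2, Lemma 4] and the separate analysis of the idle region. It also handles ties, at which the original statement prescribes two different actions.

We retain from [2] the use of monotonicity as the intermediate step. The one-step comparison of Bellman equations is standard. So is the observation that a resetting action is indifferent to the age it resets; see [3, Theorem 1] and [4, Theorem 1]. Our extremal argument is closest in spirit to the couplings in [6] and [7]. To our knowledge, the use of the age of a disagreement and the deduction of the idle region from the other three are new for this problem. The results of [2] on channel comparison and on multiple devices are not considered.

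Section II gives the model and the results. Section III examines a small example and compares the proofs, and Section IV concludes. The proofs are in the Appendix.

## II. Threshold Structure of the Optimal Control for a Single Device

### A. System Model

We use the model of [2]. Time is slotted, and the channel state $h$ is drawn independently in each slot from a distribution $p$ on a finite set $\mathcal H$. The AoI state is

$$A=(A_l,A_r)\in\mathcal A\triangleq\{1,\dots,\hat A_l\}\times\{1,\dots,\hat A_r\},$$

where $A_l$ is the age at the device, $A_r$ is the age at the destination, and the caps $\hat A_l,\hat A_r$ are arbitrary positive integers. States are ordered coordinatewise.

Having observed $(A,h)$, the device selects an action $w=(s,u)\in\{0,1\}^2$, where $s=1$ means sampling and $u=1$ means updating. It spends the energy $C(w,h)=sC_s+uC_u(h)$, and the AoI state becomes $f_w(A)=(A_l',A_r')$, where

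$$
A_l'=\begin{cases}1,&s=1,\\ \min\{A_l+1,\hat A_l\},&s=0,\end{cases}
\qquad
A_r'=\begin{cases}\min\{A_l+1,\hat A_r\},&u=1,\\ \min\{A_r+1,\hat A_r\},&u=0.\end{cases}
\tag{1}
$$

**Definition 1.** The *age of the disagreement* between two distinct states $A,B\in\mathcal A$ is the smallest age appearing in a coordinate in which they differ:

$$d(A,B)\triangleq\min\big\{\min\{A_i,B_i\}: i\in\{l,r\},\ A_i\ne B_i\big\}.$$

**Lemma 1.** Each map $f_w$ is non-decreasing. If $f_w(A)\neq f_w(B)$, then $d(f_w(A),f_w(B))>d(A,B)$.

*Proof:* See Appendix A. ∎

### B. MDP Formulation and Optimality Equation

Fix a multiplier $\lambda$. The objective is to minimize the long-run average expected cost, where one slot costs $g(A)+\lambda C(w,h)$. In [2], $g(A)=A_r$. We allow any non-decreasing $g:\mathcal A\to\mathbb R$, since the proof is the same. The Bellman equation is

$$\theta+V(A,h)=g(A)+\min_w K(A,h,w),\qquad (A,h)\in\mathcal A\times\mathcal H, \tag{2}$$

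where

$$K(A,h,w)\triangleq\lambda C(w,h)+\sum_{h'\in\mathcal H}p(h')\,V(f_w(A),h'). \tag{3}$$

Let $M(A,h)$ be the set of actions attaining the minimum in (2).

**Lemma 2.** Equation (2) has a solution $(\theta,V)$. For any solution, every stationary policy with $\pi(A,h)\in M(A,h)$ for all $(A,h)$ has average cost $\theta$ from every initial state and is optimal among all policies.

*Proof:* See Appendix B. ∎

Lemma 2 only ensures that the objects in the theorem exist and describe optimal behavior. The structural analysis uses nothing but (1)–(3).

### C. Structural Analysis

**Lemma 3.** For every solution of (2) and every $h$, the function $V(\cdot,h)$ is non-decreasing.

*Proof:* See Appendix C. ∎

We next define the thresholds. Let $P$ assign a nonempty set of actions to each $(A,h)$. With $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, set

$$
\begin{aligned}
\phi_w^+(A_r,h)&\triangleq\max\{A_l: w\in P(A,h)\}, &\quad \phi_w^-(A_r,h)&\triangleq\min\{A_l: w\in P(A,h)\},\\
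\psi_w^+(A_l,h)&\triangleq\max\{A_r: w\in P(A,h)\}, &\quad \psi_w^-(A_l,h)&\triangleq\min\{A_r: w\in P(A,h)\}.
\end{aligned}
\tag{4}
$$

For $P=M$, these are exactly the thresholds of [2], because the state-action cost used there is $A_r+K(A,h,w)$.

**Theorem 1.** In the above model, fix $\lambda$ and any solution of (2). Let $P$ be either of the following:

1. $P=M$.
2. $P(A,h)=\{\pi(A,h)\}$, where $\pi$ is the optimal policy that selects the first element of $M(A,h)$ in an arbitrary fixed ordering of the four actions.

Then, for all $A\in\mathcal A$ and $h\in\mathcal H$:

- **A)** $(0,0)\in P(A,h)$ if $A_l\le\phi^+_{(0,0)}(A_r,h)$ and $A_r\le\psi^+_{(0,0)}(A_l,h)$.
- **B)** $(0,1)\in P(A,h)$ if $A_r\ge\psi^-_{(0,1)}(A_l,h)$.
- **C)** $(1,0)\in P(A,h)$ if $A_l\ge\phi^-_{(1,0)}(A_r,h)$.
- **D)** $(1,1)\in P(A,h)$ if $A_r\ge\psi^-_{(1,1)}(A_l,h)$.

*Proof:* See Appendix D. ∎

When the minimizers are unique, the two cases coincide and give [2, Theorem 1] as printed. When two actions tie at a state, that state lies in both of their regions, and no single policy can take both. The original statement must then be read in one of two ways, and Theorem 1 proves both. In case 1, the thresholds are unchanged and every prescribed action is optimal. In case 2, one deterministic optimal policy obeys all four rules, with its own thresholds.

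The analysis in [2] is restricted at the outset to unichain policies, i.e., those with a single recurrent class. The following supplement, which is not used for Theorem 1, shows that this restriction can also be met.

**Corollary 1.** In the above model, for each $\lambda$, some optimal deterministic stationary policy $\pi$ is unichain and satisfies A)–D) with $P=\{\pi\}$.

*Proof:* See Appendix E. ∎

## III. Numerical Example and Analysis

### A. A Four-State Instance

Let $g(A)=A_r$, $\hat A_l=1$, $\hat A_r=4$, and $\lambda=C_s=1$, with a single channel state. Sampling has no effect and is never chosen. Writing $b=A_r$, value iteration reads

$$V_{m+1}(b)=b+\min\{V_m(\min\{b+1,4\}),\ C_u+V_m(2)\},\qquad V_0=0.$$

For $C_u=2$, its values on the closed set $b=2,3,4$ are

$$V_1=(2,3,4),\qquad V_2=(5,7,8),\qquad V_3=(9,10,11)=V_1+7.$$

Thus $V_m(3)-V_m(2)$ alternates between $1$ and $2$ forever. The limit taken in [2, Appendix A] therefore need not exist, even after the value at a reference state is subtracted. Moreover, the policy that updates only at $b=2$ has two absorbing states, $2$ and $4$, so not every stationary policy is unichain. Neither fact affects our proof.

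For $C_u=1$, equation (2) is solved by $\theta=3$ and $(V(1),\dots,V(4))=(-2,0,1,2)$. Idling and updating are then both optimal at $b=2$, so ties occur even with strictly positive costs.

### B. Comparison of the Proofs

| Step | Proof in [2] | Present proof |
|---|---|---|
| Solvability of (2) | Textbook theorem, via a unichain assumption | The same theorem, with its hypothesis verified |
| Monotonicity of $V$ | Value iteration, induction, and a convergence theorem | One extremal counterexample |
| Properties B)–D) | A lemma on pairwise cost differences | Inclusion (5) |
| Property A) | Further pairwise comparisons | Inclusion (5) |

The convergence step in [2] can be repaired by discounting, as in [5], or by an aperiodicity transformation [9]. Either repair adds a stage to the proof, and it yields monotonicity only for the solution obtained in the limit.

## IV. Conclusion

We have given a short proof of the Zhou–Saad threshold theorem for a single device with capped ages and a finite i.i.d. channel. Since a disagreement between two states can only grow older, the Bellman equation admits no oldest violation of monotonicity, and hence no violation at all. The four threshold properties then follow together, with or without ties. The argument relies on the finite caps, which are also assumed in [2].

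## Appendix

### A. Proof of Lemma 1

Fix $w$. By (1), each coordinate of $f_w(A)$ is either the constant $1$ or has the form $\min\{A_j+1,m\}$, where the index $j$ and the cap $m$ do not depend on $A$. Hence $f_w$ is non-decreasing. If such a coordinate takes different values at $A$ and $B$, then $A_j\ne B_j$. The smaller of the two values is below $m$, so it equals $\min\{A_j,B_j\}+1>d(A,B)$. ∎

### B. Proof of Lemma 2

We use the following standard theorem on weakly accessible MDPs [8, Sec. 4.2]; see also [9, Chs. 8–9].

> Consider an MDP with finitely many states and actions. Suppose there is a set $S$ such that the states outside $S$ are transient under every stationary policy, and each state of $S$ can be reached from any other with positive probability by a suitable choice of actions. Then the average-cost Bellman equation has a solution. For any solution $(\theta,V)$, the optimal average cost is $\theta$ from every initial state, and every stationary policy attaining the minimum is optimal.

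Let $N=\max\{\hat A_l,\hat A_r\}$. Since $1\le d\le N$, Lemma 1 shows that any sequence of $N$ actions leads all AoI states to a common endpoint. (In the language of [10], the dynamics form a definite automaton.) Let $S$ consist of the pairs $(A,h)$ for which $A$ is such an endpoint and $p(h)>0$. Under any policy, the process stays in $S$ after the first $N$ slots. Each $(A,h)\in S$ is reached from any state with probability $p(h)$ by playing the corresponding sequence. The theorem therefore applies. ∎

### C. Proof of Lemma 3

Suppose that $A\le B$ and $V(A,h)>V(B,h)$. Among the finitely many such triples $(A,B,h)$, choose one with $d(A,B)$ largest. By Lemma 1, for every $w$ we have $f_w(A)\le f_w(B)$, and these two states either are equal or have a larger value of $d$. Hence

$$V(f_w(A),h')\le V(f_w(B),h')\quad\text{for all } w \text{ and } h'.$$

Since also $g(A)\le g(B)$, equations (2) and (3) give $V(A,h)\le V(B,h)$, a contradiction. ∎

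### D. Proof of Theorem 1

By Lemmas 1 and 3, $K(\cdot,h,w)$ is non-decreasing for every $w$. For $w\ne(0,0)$, the map $f_w$ ignores one coordinate: $A_r$ if $u=1$, and $A_l$ if $w=(1,0)$. Let $R_w(A)$ consist of $A$ and all states obtained from it by increasing that coordinate.

In passing from $A$ to $B\in R_w(A)$, the value of $K$ is unchanged for $w$ and does not decrease for any other action. So if $w$ is a minimizer at $A$, it remains one at $B$, and no new minimizer appears. For $P=M$ and $w\neq(0,0)$, this says

$$w\in P(A,h),\ \ B\in R_w(A)\quad\Longrightarrow\quad w\in P(B,h)\subseteq P(A,h). \tag{5}$$

It also holds in case 2, because the first element of a set is the first element of every subset containing it.

Properties B)–D) are (5) applied at the threshold state, and they are vacuous if the threshold is $+\infty$.

For A), suppose that $(0,0)\notin P(A,h)$ and take any $w\in P(A,h)$. By (5), $(0,0)\notin P(B,h)$ for all $B\in R_w(A)$. If $w=(1,0)$, this means $\phi^+_{(0,0)}(A_r,h)<A_l$. Otherwise, it means $\psi^+_{(0,0)}(A_l,h)<A_r$. In either case, the hypothesis of A) fails. ∎

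### E. Proof of Corollary 1

We perturb the cost generically, a familiar way of forcing uniqueness (cf. [11]). Since the channel is i.i.d., under a deterministic stationary policy the AoI state alone is a Markov chain, whose recurrent classes correspond one-to-one to those of $(A,h)$. Two distinct classes of one policy have distinct stationary distributions $\mu,\nu$ on $\mathcal A$. Over all such policies, only finitely many pairs $(\mu,\nu)$ arise. The non-decreasing functions have nonempty interior in $\mathbb R^{\mathcal A}$, so one of them, $q$, avoids all the hyperplanes $\mu\cdot q=\nu\cdot q$.

Replace $g$ by $g+\varepsilon q$, and let $\pi_\varepsilon$ be a policy from case 2 of Theorem 1. For each pair of classes, the two average costs are affine in $\varepsilon$ with different slopes, so they differ for all sufficiently small $\varepsilon>0$. By Lemma 2, the average cost of $\pi_\varepsilon$ does not depend on the initial state. Hence $\pi_\varepsilon$ is unichain for these $\varepsilon$.

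There are finitely many deterministic stationary policies, so one of them equals $\pi_\varepsilon$ along a sequence $\varepsilon\to0$. This policy is unichain and satisfies A)–D). It is optimal for $g$, because the perturbation changes every average cost by at most $\varepsilon\max|q|$. ∎
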